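# ON THE POSITION OF THE FIRST ODD EIGENVECTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** An automorphism $\phi$ of order 2 splits the Laplacian spectrum of a graph into an even part and an odd part. Guattery and Miller defeated spectral separator algorithms with graphs whose first $k$ eigenvectors are even, and so cannot tell a vertex from its image. We ask which graphs can behave this way when the edges may be given any positive weights that $\phi$ preserves. Let $\nu$ be the largest number of disjoint connected vertex sets each mapped to itself by $\phi$. For a connected graph, we show that some weighting puts at least $\nu$ eigenvalues strictly below the smallest odd eigenvalue, and that no weighting puts more than $O(\nu\log(\nu+1))$ there. The upper bound improves to $O(\nu)$ for graphs excluding a fixed minor, and to 1 when $\nu=1$. As a consequence, any graph with $k\ge2$ adjacency eigenvalues greater than the absolute value of its least eigenvalue contains $\Omega(k/\log k)$ vertex-disjoint odd cycles. We leave open whether the logarithm is needed.

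**Key words.** spectral partitioning, graph eigenvectors, graph automorphisms, signed graphs, odd cycle packing

**AMS subject classifications.** 05C50, 05C22, 05C70, 15A18

## 1. Introduction

Spectral separator algorithms divide a graph using the entries of its first few Laplacian eigenvectors. Symmetry can hide a good cut from them. If the graph has an automorphism $\phi$ of order 2, then each eigenvector can be taken to be even (unchanged by $\phi$) or odd (negated by $\phi$). An algorithm that assigns sides by the entries of even eigenvectors must put $v$ and $\phi(v)$ on the same side.

Guattery and Miller [8] exhibited two extremes. On a path, the second eigenvector is odd for every symmetric choice of positive edge weights. On their tree-cross-path graph, any fixed number of the first eigenvectors can be even, while the good bisection separates every vertex from its image. This raises a question: *what must a graph contain if its first $k$ eigenvectors are to be even?*

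The tree-cross-path graph suggests an answer. It is a stack of double trees, each of which is connected and is mapped to itself by $\phi$. We call any vertex set with these two properties a **layer**, and write $\nu$ for the largest number of disjoint layers. A path has $\nu=1$. In any connected graph, weakening the edges between layers makes the first $\nu$ eigenvectors even.

Our main result is that, up to a logarithmic factor, nothing does better. For every symmetric choice of positive edge weights, the number of eigenvalues strictly below the smallest odd one is $O(\nu\log(\nu+1))$. The bound does not depend on the number of vertices, the degrees, or the weights, and it allows arbitrary symmetric vertex weights. Thus a connected graph that hides its symmetry from $k$ eigenvectors can be partitioned into $\Omega(k/\log k)$ layers. For graphs that exclude a fixed minor we remove the logarithm, so the result is tight to within a constant there.

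The obvious approach to such a bound is to delete a few vertices meeting every layer and then apply eigenvalue interlacing. This cannot work, because there are planar graphs with $\nu=1$ in which $\Omega(\sqrt n)$ vertices must be deleted. We instead choose, by maximizing a determinant, a well-spread map from the graph to a sphere. We then show that many layers have short images on the sphere.

The theorem also applies to graphs with no symmetry, by way of their double covers. A connected graph has an odd cycle exactly when its largest adjacency eigenvalue exceeds the absolute value of its least. We extend one direction of this classical fact: $k$ such eigenvalues force $\Omega(k/\log k)$ vertex-disjoint odd cycles.

Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 constructs the two maps on which the proof rests. Section 5 gives the lower bound and settles the case $\nu=1$. The main upper bounds are in Section 6, and the consequences for odd cycles are in Section 7. Section 8 describes what remains open.

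## 2. Earlier Work on Even and Odd Eigenvectors

Guattery and Miller [8] used the even-odd decomposition to analyze their counterexamples. They defined a **purely spectral** algorithm to be one that thresholds a function of each vertex's entries in the first few eigenvectors. Gunluk and Oliveira [9] have recently shown that taking the best threshold cut of each individual eigenvector can also be polynomially far from optimal. Their construction again starts from a crossproduct, of a cycle and an edge. Both papers build bad graphs, whereas we look for a structure that must be present whenever the low eigenvectors are even.

When $\phi$ fixes no vertex, the graph is a double cover of a signed graph, and disjoint layers correspond to disjoint negative cycles. Erdős and Pósa [5] showed that a graph with at most $\nu$ disjoint cycles has $O(\nu\log(\nu+1))$ vertices meeting all cycles. For odd or negative cycles there is no such bound (see Reed [14]), and this is why interlacing does not suffice. Slilaty [15] describes the signed graphs with no two disjoint negative cycles. Braga, Moraes, and Santos [3] use a rank-one comparison, of the interlacing type, to study spectral asymmetry in graphs that are one edge away from bipartite. Zhai and Liu [17] force disjoint cycles by a hypothesis of a different kind, a large spectral radius.

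The second eigenvalue has also been studied for Riemannian covers. Yoshiji [16] showed that every closed non-orientable manifold except the projective plane has a metric whose first positive eigenvalue equals that of its double cover. Ballmann and Mondal [2] study when a cover acquires new small eigenvalues. Our Theorem 5.2 uses the standard nodal domain argument, which for graphs goes back to Fiedler [6]. That argument yields only two layers, and we know of no earlier upper bound in terms of $\nu$ alone for $\nu\ge2$.

Several ideas in our proof are borrowed. Lee, Oveis Gharan, and Trevisan [11] project the spectral embedding onto a sphere, use isotropy to show that small caps have little mass, and then apply cutoffs. Their localization loses a factor in the Rayleigh quotient. We can afford no such loss, since the first odd eigenvalue may be arbitrarily close to the even ones below it. Theorem 4.1 is what avoids the loss. Its extremal argument is in the spirit of Forster's isotropic position [7] and of Nadirashvili's extremal metrics [12]. Theorem 4.3 is a deterministic form of growing exponential balls around shortest paths, as done by Abraham et al. [1].

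## 3. Definitions, Notation, and Background Facts

Throughout, $G=(V,E)$ is a finite simple graph on $n$ vertices, and $\phi$ is an automorphism of order 2. A set $W$ is **invariant** if $\phi(W)=W$. A map $z$ from an invariant set to a Euclidean space is **even** if $z_{\phi(v)}=z_v$ for all $v$, and **odd** if $z_{\phi(v)}=-z_v$ for all $v$. A **layer** is a nonempty invariant set that induces a connected subgraph. The largest number of pairwise disjoint layers is $\nu=\nu(G,\phi)$.

A real symmetric matrix $B$ indexed by $V$ is **admissible** if

- $b_{uv}=-w_{uv}<0$ when $uv\in E$;
- $b_{uv}=0$ when $u$ and $v$ are distinct and not adjacent; and
- $b_{\phi(u)\phi(v)}=b_{uv}$ for all $u$ and $v$.

The diagonal is otherwise arbitrary. The Laplacian and the normalized Laplacian are admissible for any positive edge weights preserved by $\phi$. We list the eigenvalues of $B$ as $\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenvectors $\mathbf u_1,\dots,\mathbf u_n$.

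An admissible matrix preserves the spaces of even and odd vectors, which are orthogonal complements [8, Section 4]. Its smallest odd eigenvalue is therefore

$$\lambda_{odd}=\min_{y\ne0\text{ odd}}\frac{y^TBy}{y^Ty}.$$

We study the quantity

$$e(B)=\#\{i:\lambda_i<\lambda_{odd}\}.$$

Every eigenvector for one of these $e(B)$ eigenvalues is even, and $\mathbf u_{e(B)+1}$ can be chosen odd.

We often use the following identity, for unit vectors $y,y'$ and numbers $a,a'\ge0$:

$$\|ay-a'y'\|^2=(a-a')^2+aa'\|y-y'\|^2.\tag{3.1}$$

If $a=0$ we allow $y$ to be undefined and omit the last term, and likewise if $a'=0$. By (3.1), normalizing two vectors of length at least $\rho$ divides their distance by at least $\rho$.

LEMMA 3.1. *If an invariant set $W$ contains no layer, then there is an odd map $s:W\to\{-1,1\}$ that is constant on each component of $G[W]$.*

*Proof.* The automorphism fixes no component of $G[W]$, so it matches the components in pairs. Give the two members of each pair opposite signs. □

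If an even vector is supported on such a set $W$, then multiplying it by $s$ gives an odd vector with the same Rayleigh quotient. This yields the usual interlacing bound.

LEMMA 3.2. *Let $\tau$ be the least number of orbits of $\phi$ whose deletion leaves no layer. Then $e(B)\le\tau$ for every admissible $B$.*

*Proof.* If $e(B)>\tau$, then some nonzero combination of $\mathbf u_1,\dots,\mathbf u_{e(B)}$ vanishes on the deleted orbits. Multiplying it by $s$ gives an odd vector with Rayleigh quotient below $\lambda_{odd}$, which is impossible. □

## 4. Even and Odd Maps to the Sphere

This section contains the two technical results. The first turns the low even eigenvectors into an even map to a sphere. The second builds a slowly varying odd map when every vertex is far from its image. Later sections use only the statements.

### 4.1. An Even Map from the Low Eigenvectors

THEOREM 4.1. *Let $B$ be admissible, with $k=e(B)\ge1$. There exist a nonempty invariant set $U$, an even map $x$ from $U$ to the unit vectors of $\mathbb R^k$, positive numbers $\mu_v$ $(v\in U)$ with sum 1, and positive numbers $c_{uv}$ on the edges of $G[U]$, with the following properties.*

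(i) *For every unit vector $a\in\mathbb R^k$, $\ \sum_v\mu_v\langle x_v,a\rangle^2=1/k$.*

(ii) *For every $v\in U$, $\ \sum_{u}c_{uv}\|x_u-x_v\|^2\le2\mu_v$, where $u$ runs over the neighbors of $v$ in $U$.*

(iii) *For every odd map $z$ from $U$ to a Euclidean space,*

$$\sum_{v\in U}\mu_v\|z_v\|^2\le\sum_{uv\in E(G[U])}c_{uv}\|z_u-z_v\|^2.$$

*Proof.* Let $M=B-\lambda_{odd}I$, so that $y^TMy\ge0$ for odd $y$. Fix $\epsilon$ with $0<\epsilon<\lambda_{odd}-\lambda_k$, and let $M'=M+\epsilon I$. For an $n\times k$ matrix $F$ with rows $p_v^T$, let $r$ be the vector with entries $r_v=\|p_v\|$, and define

$$S=-F^TM'F,\qquad t=-r^TMr.$$

The off-diagonal entries of $M$ are nonpositive, and $r_ur_v\ge\langle p_u,p_v\rangle$. Hence

$$t\ge\operatorname{tr}S+\epsilon\|r\|^2.\tag{4.1}$$

Consider the matrices $F$ with even columns for which $S$ is positive definite. The matrix with columns $\mathbf u_1,\dots,\mathbf u_k$ is one of them. Among these, we maximize

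$$\Phi(F)=\frac{\det S}{t^k}.$$

To see that the maximum exists, note that $\Phi$ is unchanged by scaling $F$. The matrices with even columns, $\|r\|=1$, and $S$ positive semidefinite form a compact set. On this set $t\ge\epsilon$ by (4.1), so $\Phi$ is continuous, and it is zero where $S$ is singular.

Fix a maximizer, scaled so that $t=1$. Let $U=\{v:r_v>0\}$, and on $U$ set

$$x_v=p_v/r_v,\qquad \mu_v=-r_v[Mr]_v,\qquad c_{uv}=w_{uv}r_ur_v.$$

Then $\sum\mu_v=1$. We prove that each $\mu_v$ is positive at the end.

Regard $\log\Phi$ as a smooth function of the rows indexed by $U$, with the other rows held at zero. It is unchanged when the rows are permuted by $\phi$, so its gradient at $F$ is even. By maximality the gradient is orthogonal to every even direction, and so it is zero. Put $g_v=\sum_u[M']_{vu}p_u$. The gradients of $\log\det S$ and $\log t$ with respect to $p_v$ are $-2S^{-1}g_v$ and $-2[Mr]_vx_v$ respectively. Therefore

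$$r_vg_v=-k\mu_vSx_v\qquad(v\in U).\tag{4.2}$$

Multiplying on the right by $x_v^T$ and summing gives

$$S=-\sum_vg_vp_v^T=kS\sum_v\mu_vx_vx_v^T.$$

Since $S$ is invertible, (i) follows.

Next let $z$ be a real function on $U$. Define $y_v=r_vz_v$ on $U$, and $y_v=0$ elsewhere. Expanding both sides shows that

$$y^TMy=\sum_{uv\in E(G[U])}c_{uv}(z_u-z_v)^2-\sum_{v\in U}\mu_vz_v^2.\tag{4.3}$$

If $z$ is odd then so is $y$, and the left side is nonnegative. Summing over coordinates proves (iii).

It remains to prove positivity and (ii). For a unit vector $a$, apply (4.3) with $z_v=\langle x_v,a\rangle$, so that $y=Fa$. Using (i),

$$-a^TSa=y^TM'y\ge y^TMy\ge-1/k.$$

Thus $0<ka^TSa\le1$. Now take the inner product of (4.2) with $x_v$. Since $1-\langle x_u,x_v\rangle=\frac12\|x_u-x_v\|^2$, the result can be written as

$$\epsilon r_v^2+\frac12\sum_uc_{uv}\|x_u-x_v\|^2=\mu_v\left(1-kx_v^TSx_v\right).$$

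The left side is positive, and the factor in parentheses lies in $[0,1)$. Hence $\mu_v>0$ and (ii) holds. □

### 4.2. An Odd Map from a Bound on Disjoint Layers

Let $H$ be a subgraph of $G$ induced by an invariant set. A **length assignment** gives each edge of $H$ a length $\ell_{uv}\in[0,2]$, in a way preserved by $\phi$. Write $d$ for the resulting shortest path distance in $H$. The **displacement** of $H$ is $\min_vd(v,\phi(v))$, which is infinite exactly when $H$ has no layer.

A **slow odd map** is an odd map $Z$ from $V(H)$ to the unit vectors of a Euclidean space such that $\|Z_u-Z_v\|\le\ell_{uv}/2$ on every edge. We first build an odd map near a single layer.

LEMMA 4.2. *Let $R\ge0$, and suppose that $H$ has finite displacement $D\ge4R+26$. Then $H$ has a layer $C$ and an odd map $Y$ from $\{v:d(v,C)\le R\}$ to the unit circle such that $\|Y_u-Y_v\|\le d(u,v)/6$.*

*Proof.* Choose a vertex $a_1$ and a path $P$ of length $D$ from $a_1$ to $\phi(a_1)$. Let $C$ be the vertex set of $P\cup\phi(P)$. Edges have length at most 2, so $P$ has a vertex $a_2$ whose distance $s$ from $a_1$ satisfies $|2s-D|\le2$. On the component containing $C$, define

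$$f_i(v)=d(v,a_i)-d(v,\phi(a_i))\qquad(i=1,2).$$

Both functions are odd and 2-Lipschitz.

Let $v\in P$ be at distance $t$ from $a_1$. Then $f_1(v)=2t-D$ and $d(v,a_2)=|t-s|$. Since $d(a_2,\phi(a_2))\ge D$, we also have $d(v,\phi(a_2))\ge D-|t-s|$. Therefore

$$|f_1(v)|+|f_2(v)|\ge|2t-D|+D-2|t-s|\ge D-|2s-D|\ge D-2.$$

By oddness the same bound holds on $\phi(P)$. Within distance $R$ of $C$ we get $|f_1|+|f_2|\ge D-2-4R\ge24$. On that set the map $(f_1,f_2)$ has norm at least $12\sqrt2$ and is $2\sqrt2$-Lipschitz. Normalizing it gives $Y$. □

THEOREM 4.3. *Let $m\ge1$ be an integer, and let $R=12\ln(1+\frac\pi2\sqrt m)$. If $H$ has at most $m$ disjoint layers and has displacement at least $4R+26$, then $H$ has a slow odd map.*

*Proof.* For $0\le j\le m$ let $\kappa_j=(24+8j/m)/144$. We show by induction on $j$ that if $H$ satisfies the displacement bound and has at most $j$ disjoint layers, then it has an odd map $Z$ to unit vectors with $\|Z_u-Z_v\|^2\le\kappa_j\ell_{uv}^2$ on every edge. This suffices, because $\kappa_m=2/9<1/4$.

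If $H$ has no layer, use Lemma 3.1. Otherwise take $C$ and $Y$ from Lemma 4.2. The graph $H-C$ has at most $j-1$ disjoint layers, and deleting vertices cannot decrease the displacement. Let $Z'$ be the map for $H-C$ given by the induction hypothesis.

We rotate from $Y$ to $Z'$ as the distance from $C$ grows. Let $\eta=m^{-1/2}$, and define

$$\theta_v=\max\left\{0,\ \left(\tfrac\pi2+\eta\right)e^{-d(v,C)/12}-\eta\right\}.$$

This function is even, takes values in $[0,\pi/2]$, equals $\pi/2$ on $C$, and vanishes when $d(v,C)\ge R$. Hence

$$Z_v=(\sin\theta_v\cdot Y_v,\ \cos\theta_v\cdot Z'_v)$$

is a well-defined odd map from $V(H)$ to unit vectors.

Consider an edge $uv$ of length $\ell$, with $\theta_u\ge\theta_v$, and let $\sigma=\sin\theta_u\sin\theta_v$. By construction, $\theta_u+\eta\le e^{\ell/12}(\theta_v+\eta)$. Since $\ell\le2$, we have $e^{\ell/12}-1\le\ell/6$. Also $\theta_v\le\frac\pi2\sin\theta_v$, so $8\theta_v^2\le2\pi^2\sigma\le20\sigma$. Together these give

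$$(\theta_u-\theta_v)^2\le\frac{\ell^2}{36}(\theta_v+\eta)^2\le\frac{\ell^2}{144}\left(20\sigma+\frac8m\right).$$

Apply (3.1) to each of the two blocks of $Z$, and use $\cos\theta_u\cos\theta_v\le1-\sigma$. We obtain

$$\begin{aligned}\|Z_u-Z_v\|^2&\le(\theta_u-\theta_v)^2+\sigma\frac{\ell^2}{36}+(1-\sigma)\kappa_{j-1}\ell^2\\&\le\left(\frac{24}{144}\sigma+(1-\sigma)\kappa_{j-1}+\frac8{144m}\right)\ell^2.\end{aligned}$$

Since $\kappa_{j-1}\ge24/144$, this is at most $\kappa_j\ell^2$. □

## 5. A Lower Bound, and Graphs with No Two Disjoint Layers

We begin with the easy direction.

THEOREM 5.1. *Let $G$ be connected. Then $V$ can be partitioned into $\nu$ layers, and there are positive edge weights preserved by $\phi$ whose Laplacian $B$ has $e(B)\ge\nu$.*

*Proof.* Start with $\nu$ disjoint layers. If they do not cover $V$, some uncovered vertex $v$ is adjacent to one of them. Then $\phi(v)$ is also uncovered and adjacent to that layer, so both can be added to it. Repeating this gives the partition.

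Give weight 1 to edges within layers and weight $\delta$ to the others. When $\delta=0$, the null space of the Laplacian is spanned by the indicator vectors of the layers. These are even, so $\lambda_\nu=0<\lambda_{odd}$. By continuity, $\lambda_\nu<\lambda_{odd}$ for small positive $\delta$. □

For the roach and tree-cross-path graphs of [8], with their mirror symmetries, this bound is exact. The edges crossing the mirror are disjoint layers, and deleting their endpoints leaves no layer. So $\tau=\nu$, and Lemma 3.2 applies.

The next theorem identifies all graphs that share the property of paths proved in [8, Lemma 4.6 and the remark following it].

THEOREM 5.2. *Let $G$ be connected. Then $\lambda_2$ has an odd eigenvector for every admissible $B$ if and only if $\nu=1$.*

*Proof.* If $\nu\ge2$, Theorem 5.1 gives a matrix with $\lambda_2<\lambda_{odd}$.

For the converse, let $B$ be admissible. By the Perron–Frobenius theorem, $\lambda_1$ is simple and has a positive eigenvector, so $\lambda_2\le\lambda_{odd}$. Suppose that the inequality is strict. Then $\mathbf u_2$ is even and takes both signs.

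Let $W$ be the set on which $\mathbf u_2$ is positive, and let $y$ equal $\mathbf u_2$ on $W$ and zero elsewhere. For $v\in W$ we have $[By]_v\le[B\mathbf u_2]_v=\lambda_2y_v$, so the Rayleigh quotient of $y$ is at most $\lambda_2$. If $W$ contained no layer, Lemma 3.1 would give an odd vector with the same quotient. Hence $W$ contains a layer. The same holds for the set on which $\mathbf u_2$ is negative, and so $\nu\ge2$. □

The following example shows how far Lemma 3.2 can be from the truth. For $m\ge2$, let $G$ be the crossproduct of a cycle on $2m$ vertices and a path on $m$ vertices. Let $\phi(i,j)=(i+m,\,m+1-j)$, with $i$ taken modulo $2m$. This graph can be drawn on the sphere so that $\phi$ is the antipodal map.

Inside any layer, a shortest path joining a vertex to its image forms, together with the image of the path, an invariant simple closed curve. The antipodal map has no fixed point, so by Brouwer's theorem it exchanges the two discs bounded by this curve. Every other layer therefore meets the curve, and $\nu=1$.

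On the other hand, deleting fewer than $m/2$ orbits leaves intact some copy of the cycle and some copy of the path, together with their images. The union of these is a layer. Thus $\tau\ge m/2=\Omega(\sqrt n)$, while $e(B)=1$ for every admissible $B$.

## 6. Upper Bounds in Terms of Disjoint Layers

### 6.1. General Graphs

The next lemma converts the existence of slow odd maps into an eigenvalue bound.

LEMMA 6.1. *Suppose that $L>0$ has the following property: for every invariant induced subgraph $H$ of $G$ and every length assignment with displacement greater than $L$, there is a slow odd map. Then every admissible $B$ satisfies*

$$e(B)\le48\nu(2L+1).$$

*Proof.* We may assume $k=e(B)\ge1$. Take $U$, $x$, $\mu$, and $c$ from Theorem 4.1, and give the edges of $G[U]$ the lengths $\ell_{uv}=\|x_u-x_v\|$. Since $x$ is even and unit-valued, this is a length assignment.

Call a layer **short** if it is the vertex set of $P\cup\phi(P)$, where $P$ is a path in $G[U]$ of length at most $L$ from some vertex to its image. A fixed vertex counts as such a path. Choose a maximal family of disjoint short layers, and let $T$ be its union. The family has at most $\nu$ members. By maximality, $H=G[U\setminus T]$ has displacement greater than $L$, so it has a slow odd map $Z$.

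We cut $Z$ off near $T$. Define

$$\chi_v=\min\left\{1,\ 2\min_{u\in T}\|x_v-x_u\|\right\},\qquad N=\{v\in U:\chi_v<1\},$$

with $\chi=1$ if $T$ is empty. The function $\chi$ is even, vanishes on $T$, and satisfies $|\chi_u-\chi_v|\le2\ell_{uv}$. We bound $\mu(N)=\sum_{v\in N}\mu_v$ from both sides.

For the upper bound, walk along the path $P$ of each chosen layer. Mark its first vertex, and mark each later vertex that lies more than $1/2$ along the path from the previous mark. At most $\nu(2L+1)$ vertices are marked in all. Since $x$ is even, the image of every vertex of $T$ is within $1/2$ of the image of a marked vertex.

Thus each $v\in N$ has $\|x_v-x_a\|<1$, and hence $\langle x_v,x_a\rangle>1/2$, for some marked $a$. By (i), the vertices satisfying this for a given $a$ have total mass at most $4/k$. Therefore

$$\mu(N)\le\frac{4\nu(2L+1)}k.\tag{6.1}$$

For the lower bound, let $z_v=\chi_vZ_v$, with $z=0$ on $T$. This map is odd, and by (3.1) every edge of $G[U]$ satisfies

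$$\|z_u-z_v\|^2\le(\chi_u-\chi_v)^2+\tfrac14\ell_{uv}^2.$$

The first term is at most $4\ell_{uv}^2$, and it is zero unless the edge has an endpoint in $N$. By (ii), the sum of $c_{uv}\ell_{uv}^2$ over all edges is at most 1, and the sum over edges with an endpoint in $N$ is at most $2\mu(N)$. Since $\|z_v\|=1$ outside $N$, property (iii) gives

$$1-\mu(N)\le8\mu(N)+\tfrac14.$$

So $\mu(N)\ge1/12$. Comparing this with (6.1) completes the proof. □

We can now state the main result.

THEOREM 6.2. *If $\nu\ge1$, then every admissible $B$ satisfies*

$$e(B)\le2304\,\nu(\ln\nu+3).$$

*Proof.* An invariant induced subgraph of $G$ has at most $\nu$ disjoint layers. By Theorem 4.3 with $m=\nu$, Lemma 6.1 applies with

$$L=48\ln\left(1+\tfrac\pi2\sqrt\nu\right)+26.$$

Since $\ln(1+\frac\pi2\sqrt\nu)\le\frac12\ln\nu+0.945$, we have $2L+1\le48(\ln\nu+3)$. □

The theorem does not require $G$ to be connected. We have made no effort to optimize the constant. For partitioning algorithms, Theorems 5.1 and 6.2 combine as follows.

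COROLLARY 6.3. *Let $G$ be connected, and let $2\le k\le n$.*

- *If $G$ has $k$ disjoint layers, then for some positive edge weights preserved by $\phi$, every purely spectral algorithm using the Laplacian eigenvectors $\mathbf u_2,\dots,\mathbf u_k$ puts each vertex on the same side as its image.*
- *If, for some admissible $B$, every eigenvector with eigenvalue at most $\lambda_k$ is even, then $V$ can be partitioned into at least $k/(2304(\ln k+3))$ layers.*

*Proof.* The first statement follows from Theorem 5.1. In the second, $e(B)\ge k$. Either $\nu\ge k$, or Theorem 6.2 gives $k\le2304\,\nu(\ln k+3)$. In both cases the partition from Theorem 5.1 has enough layers. □

### 6.2. Graphs That Exclude a Minor

The logarithm enters only through Theorem 4.3. For graphs that exclude a minor, that theorem can be replaced by the padded decompositions introduced by Klein, Plotkin, and Rao [10]. We use the following consequence of Theorem 2 of Conroy and Filtser [4].

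*For each $h\ge3$ there is a number $\beta=O(\log h)$ with this property. Given a graph with no $K_h$ minor, nonnegative edge lengths, and a number $L>0$, there is a random partition of the vertices such that any two vertices in the same part are at distance at most $L$ in the graph, and each ball of radius $L/\beta$ lies within one part with probability at least $1/2$.*

Edges of length zero are handled by contracting them, and different components are treated separately.

THEOREM 6.4. *If $G$ has no $K_h$ minor, where $h\ge3$, then every admissible $B$ satisfies $e(B)=O(\nu\log h)$, with an absolute implied constant.*

*Proof.* We show that Lemma 6.1 applies with $L=8\beta$, using Rao's method [13] for turning a random partition into a map. Let $H$ have displacement greater than $L$, and partition it as above. Give the parts independent uniform random signs. If $v$ lies in the part $K$, let $X(v)$ be the sign of $K$ times $\min\{8,\,d(v,V(H)\setminus K)\}$.

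Every edge satisfies $|X(u)-X(v)|\le2\ell_{uv}$. Indeed, within a part the difference is at most $\ell_{uv}$, and for an edge between parts both values have magnitude at most $\ell_{uv}$.

Regard $y_v=X(v)-X(\phi(v))$ as a vector in the Euclidean space of random variables on this finite probability space. The map $y$ is odd, and $\|y_u-y_v\|\le4\ell_{uv}$. The vertices $v$ and $\phi(v)$ always lie in different parts, so their signs are independent given the partition. Hence

$$\|y_v\|^2=\mathbb E\,X(v)^2+\mathbb E\,X(\phi(v))^2\ge32+32=64.$$

Normalizing $y$ gives a slow odd map. Lemma 6.1 now yields $e(B)\le48\nu(16\beta+1)$. □

For connected graphs excluding a fixed minor, the maximum of $e(B)$ is therefore $\Theta(\nu)$.

## 7. Disjoint Odd Cycles from the Spectrum

Every real symmetric matrix is the odd part of an admissible matrix of twice the size, so Theorem 6.2 can be restated without an automorphism.

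The graph of a symmetric matrix $A$ has an edge for each nonzero off-diagonal pair of entries. Call a cycle of this graph **frustrated** if an odd number of its edges have positive entries. For positive semidefinite $A$, the **comparison matrix** $\langle A\rangle$ has the same diagonal as $A$ and has off-diagonal entries $-|a_{ij}|$.

THEOREM 7.1. *Let $A$ be a real symmetric positive semidefinite matrix, and let $\nu\ge1$ be the largest number of vertex-disjoint frustrated cycles in its graph. Then $\langle A\rangle$ has at most $2304\,\nu(\ln\nu+3)$ negative eigenvalues.*

*Proof.* Form a graph on the pairs $(i,s)$ with $s=\pm1$, and let $\phi(i,s)=(i,-s)$. For $i\ne j$, join $(i,s)$ to $(j,s)$ if $a_{ij}<0$, and to $(j,-s)$ if $a_{ij}>0$. Let $B$ be the admissible matrix with edge weights $|a_{ij}|$ and diagonal entries $a_{ii}$.

On even vectors $B$ acts as $\langle A\rangle$, and on odd vectors it acts as $A$. Thus $\lambda_{odd}\ge0$, and every negative eigenvalue of $\langle A\rangle$ is counted by $e(B)$.

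A frustrated cycle lifts to a layer. Conversely, a path from $(i,1)$ to $(i,-1)$ projects to a closed walk with an odd number of positive entries, and such a walk contains a frustrated cycle. So the largest number of disjoint layers is $\nu$, and Theorem 6.2 applies. □

COROLLARY 7.2. *If a graph has $k\ge1$ adjacency eigenvalues, counted with multiplicity, that are strictly greater than the absolute value of its least eigenvalue, then it has at least*

$$\frac{k}{2304(\ln k+3)}$$

*vertex-disjoint odd cycles. The same holds with any positive edge weights.*

*Proof.* Let $A_0$ be the adjacency matrix, with least eigenvalue $-\rho$. The graph has an odd cycle, since the spectrum of a bipartite graph is symmetric. The matrix $A=\rho I+A_0$ is positive semidefinite, and its frustrated cycles are the odd cycles. Its comparison matrix $\rho I-A_0$ has $k$ negative eigenvalues. So either $\nu\ge k$, or Theorem 7.1 gives $k\le2304\,\nu(\ln k+3)$. □

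A union of $k$ disjoint triangles shows that the corollary is best possible up to the factor $O(\log k)$.

One might hope that $e(B)\le\nu$ always holds. The classical Latin square graphs show that this fails, even without weights.

THEOREM 7.3. *For every prime $q\ge5$ there is a connected regular graph with an automorphism of order 2 for which $\nu\le q^2/3$ and the unweighted Laplacian $B$ has $e(B)=1+(q-1)^2/2$.*

*Proof.* Fix $m=(q-1)/2$ slopes in the affine plane $\mathbb F_q^2$, and join two points if the line through them has one of these slopes. The adjacency matrix is $\sum_{i=1}^m(q\Pi_i-I)$, where $\Pi_i$ averages a function along the lines of the $i$th slope.

On functions with sum zero, the ranges of the projections $\Pi_i$ are mutually orthogonal, and each has dimension $q-1$. The eigenvalues are therefore the degree $\Delta=m(q-1)$ once, $q-m=m+1$ with multiplicity $m(q-1)$, and $-m$ on the remaining nonzero space.

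Let $G$ be the bipartite double cover, with $\phi$ exchanging the two copies of each point. It is connected, because the original graph is connected and has triangles. Each adjacency eigenvalue $\alpha$ of the original graph gives an even Laplacian eigenvalue $\Delta-\alpha$ and an odd one $\Delta+\alpha$. Hence $\lambda_{odd}=\Delta-m$ and $e(B)=1+m(q-1)$. Every layer lies over at least three points, so $\nu\le q^2/3$. □

For $q=5$ this gives $e(B)=9$ and $\nu\le8$.

## 8. A Note on What Remains Open

For connected graphs, the largest possible value of $e(B)$ lies between $\nu$ and $O(\nu\log(\nu+1))$. We do not know whether it is always $O(\nu)$. By Theorem 7.3, the constant in such a bound would have to be at least $3/2$.

These results locate the first odd eigenvector. They do not say that its threshold cuts are good. The roach graph [8] already shows that an odd second eigenvector can give a poor bisection.
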